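# The Objectives That Stock-Augmented Distributional Dynamic Programming Can Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which functionals of the return distribution are optimized by stock-augmented distributional value iteration in finitely branching Markov decision processes. In the finite-horizon undiscounted case we assume no regularity. The solvable objectives are exactly those in which the support of the distribution selects a utility from a rigid hierarchy, and the probabilities enter only through the expectation of that utility. This class is strictly larger than the class of objectives indifferent to mixtures, which had been proposed as the answer. Indifference to mixtures instead identifies the solvable objectives for which classic dynamic programming already yields optimal policies. We also determine which solvable objectives remain solvable over an infinite discounted horizon with bounded rewards. They have at most three tiers: a worst-case criterion on top, an expected utility in the middle, and a best-case criterion at the bottom.

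**Keywords:** distributional reinforcement learning, dynamic programming, stock augmentation, expected utility

## 1 Introduction

Distributional dynamic programming (DP) propagates whole return distributions (Bellemare et al., 2023), so it can select actions by any functional $K$ of those distributions. The question is when these local choices add up to an optimal policy. Without state augmentation, and under a continuity assumption, this happens only for affine and exponential utilities (Marthe et al., 2023).

Ávila Pires et al. (2025) enlarged the class by adding to the state a running account of past rewards, the *stock*, which goes back to Bäuerle and Ott (2011). They showed that finite-horizon undiscounted DP succeeds whenever $K$ is *indifferent to mixtures*, and they stated that this condition is also necessary. They found one such $K$ that is not an expected utility, but did not describe the others. For the discounted case they asked what DP requires of $K$, and whether it can optimize anything besides expected utilities.

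We answer these questions for finitely branching Markov decision processes (MDPs) with bounded rewards, which include all finite MDPs.

### 1.1 Paper Summary and Contributions

1. We characterize all objectives that finite-horizon undiscounted distributional DP optimizes (Theorem 5). No continuity, monotonicity or measurability is assumed.
2. We show that indifference to mixtures is not necessary (Section 3.2). Among solvable objectives, it holds exactly when an expected utility can take the place of $K$ in each MDP (Theorem 6). So distributional DP gains over classic DP, in terms of optimal policies, only outside the class previously studied.
3. We characterize the solvable objectives that stay solvable under discounting (Theorem 8). Uniform continuity on bounded sets is necessary, in line with a conjecture of Ávila Pires et al. Being an expected utility is not necessary.

### 1.2 Paper Outline

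Sections 2 and 3 set up the problem. Section 4 states the results, outlines the analysis and discusses earlier work. Section 5 gives applications and Section 6 lists open questions. The proofs are in Appendices A to C.

## 2 Preliminaries

An MDP has countably many states and finitely many actions. Each state-action pair has finitely many outcomes $(r,s')$, and the rewards $r\in\mathbb R^m$ are uniformly bounded. A terminal state is absorbing and has zero reward. The MDP has horizon $n$ if every trajectory is in a terminal state after $n$ steps. For a discount $\gamma\in(0,1]$, the stock evolves as $c_{t+1}=(c_t+r_{t+1})/\gamma$.

A *law* is a probability distribution on $\mathbb R^m$. Let $\mathcal P$ be the set of laws with finite support and $\mathcal P_\infty$ the set of laws with bounded support. If $G\sim\nu$, then $\gamma\cdot\nu$ denotes the law of $\gamma G$. The segment $[\nu,\nu']$ is the set of mixtures of $\nu$ and $\nu'$. A mixture is *proper* if both weights are positive. A *polytope* is the set of mixtures of finitely many laws. The distance $W_\infty(\nu,\nu')$ is the least $d$ for which some coupling has $\|G-G'\|\le d$ almost surely. In this metric $\mathcal P$ is dense in $\mathcal P_\infty$.

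A return distribution function $\eta$ assigns a law $\eta(s,c)$ to each state and stock. We write $\eta[s,c]$ for the law of $c+G$ with $G\sim\eta(s,c)$. For a stationary policy $\pi$, which may randomize, the Bellman operator is
$$
(T_\pi\eta)[s,c]=\sum_a\pi(a\mid s,c)\sum_{r,s'}P(r,s'\mid s,a)\,\Big(\gamma\cdot\eta\big[s',\tfrac{c+r}{\gamma}\big]\Big).\tag{1}
$$

An objective is a real function $K$ on laws, and $K\nu$ is the *value* of $\nu$. It is *indifferent to mixtures* if $K\nu\ge K\nu'$ implies $K(p\nu+(1-p)\mu)\ge K(p\nu'+(1-p)\mu)$ for all $\mu$ and $p\in[0,1]$.

We use one classical result, the *mixture-space theorem* (Herstein and Milnor, 1953; Fishburn, 1970). A total preorder $\trianglerighteq$ on a convex set is represented by an affine real function if it has the following two properties.

- *Independence:* for every $\rho$ and $p\in(0,1]$, we have $\mu\trianglerighteq\mu'$ iff $p\mu+(1-p)\rho\trianglerighteq p\mu'+(1-p)\rho$.
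- *Continuity:* an element ranked strictly between two others is equivalent to a mixture of them.

## 3 Solvable Objectives

### 3.1 Problem Formulation

Let $V^*(s,c)$ be the supremum, over history-based policies, of the value of the law of $c+\sum_t\gamma^tR_{t+1}$. A stationary policy is *greedy* for $\eta$ if it maximizes $K\big((T_\pi\eta)[s,c]\big)$ at every $(s,c)$. Distributional value iteration sets $\eta_{n+1}=T_{\pi_n}\eta_n$, where $\pi_n$ is greedy for $\eta_n$. The initial laws $\eta_0(s,c)$ have finite supports in a common ball, and equal $\delta_0$ at terminal states.

**Definition 1 (Solvability).** An objective is *solvable* if, for $\gamma=1$, every finite-horizon MDP and every $\eta_0$, greedy policies exist and every choice of them gives $K\eta_n[s,c]=V^*(s,c)$ for all $(s,c)$ once $n$ reaches the horizon.

For $\gamma<1$, an objective on $\mathcal P_\infty$ is *$\gamma$-solvable* if, for every MDP with discount $\gamma$ and every $\eta_0$, greedy policies exist and every choice of them gives $K\eta_n[s,c]\to V^*(s,c)$ for all $(s,c)$.

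Solvability depends only on the restriction of $K$ to $\mathcal P$. For $\nu,\nu'\in\mathcal P$, say that $\nu$ *dominates* $\nu'$, written $\nu\succeq\nu'$, if $\nu$ maximizes $K$ on $[\nu,\nu']$. Say that $K$ *respects $\gamma$* if $\nu\succeq\nu'$ implies $\gamma\cdot\nu\succeq\gamma\cdot\nu'$.

**Lemma 2 (Dominance).** *An objective $K:\mathcal P\to\mathbb R$ is solvable iff the following hold.*

- **(D1)** *$K$ attains its maximum on every polytope.*
- **(D2)** *If $\nu\succeq\nu'$, then $K(p\nu+(1-p)\mu)\ge K(p\nu'+(1-p)\mu)$ for all $\mu\in\mathcal P$ and $p\in[0,1]$.*

*In that case the stationary policy $\pi_n$ is optimal once $n$ reaches the horizon.*

### 3.2 Example: The Range of the Return

Take $m=1$ and $K\nu=\max G-\min G$, with the extremes taken over the support. This objective is not indifferent to mixtures: $\delta_0$ and $\delta_1$ tie, but their proper mixtures with $\delta_0$ do not.

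It is nevertheless solvable. The average of the vertices maximizes $K$ on any polytope. Also, $\nu\succeq\nu'$ iff the interval spanned by the support of $\nu$ contains the support of $\nu'$, and mixing preserves this relation. The bounded objective $\mathbb I(\mathbb P(G>0)>0)+2\,\mathbb I(\mathbb P(G<0)>0)$, which is defined for all laws, behaves in the same way.

The necessity argument of Ávila Pires et al. (2025) compares two actions and takes one of them to be greedy. That step fails here, because randomizing can be strictly better than both.

## 4 Characterizing Distributional Dynamic Programming

### 4.1 The Finite-Horizon Case

**Definition 3 (Utility Hierarchy).** A *utility hierarchy* is a family of subsets of $\mathbb R^m$, called *nodes*, with a utility $u_A:A\to\mathbb R$ for each node $A$, such that:

- every nonempty finite set lies in a smallest node, and every node arises in this way;
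- $u_A$ is constant on every node strictly contained in $A$.

A law $\nu\in\mathcal P$ is *on* $A$ if its support lies in $A$. It *belongs to* $A$ if $A$ is the smallest such node. Its *level* in $A$ is $u_A(\nu)\doteq\mathbb E_\nu u_A(G)$. The level of a node $B\subsetneq A$ is the constant value of $u_A$ on $B$.

**Definition 4 (Following a Hierarchy).** An objective $K$ *follows* a utility hierarchy if the conditions below hold for every node $A$.

- **(H1)** Of two laws on $A$ with different levels, the higher has strictly larger value. All laws that belong to $A$ and have level $e$ have the same value, denoted $\psi_A(e)$.
- **(H2)** Suppose $\psi_A(e)$ is defined and $B\subsetneq A$ is a node of level $e$. Then either all laws on $B$ have value above $\psi_A(e)$ (a *bonus node*), or all have value below it (a *penalty node*). Any two bonus nodes of level $e$ lie in a common bonus node.
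- **(H3)** If $B$ is a node and neither of $A,B$ contains the other, then every law on $A\cap B$ has smaller value than every law that belongs to $A$.

**Theorem 5 (Solvable Objectives).** *An objective $K:\mathcal P\to\mathbb R$ is solvable iff it follows a utility hierarchy.*

In particular, every solvable objective has the form
$$
K\nu=\psi_A\big(\mathbb E_\nu\,u_A(G)\big),
$$
where $\psi_A$ is strictly increasing and $A$ depends only on the support of $\nu$. A utility can only separate outcomes that the utilities of all larger nodes treat as equal. The table gives scalar examples.

| Objective | Nodes | Utilities | Smaller nodes |
|---|---|---|---|
| $\mathbb Ef(G)$ | $\mathbb R$ | $f$ | none |
| $\mathbb I(G\ge0\text{ a.s.})$ | $\mathbb R$, $[0,\infty)$ | constant | bonus |
| $\min G$ | $[t,\infty)$ | constant | bonus |
| $\max G-\min G$ | $[t,t']$ | constant | penalty |
| $\mathbb EG+\mathbb I(\mathbb EG>0)+\frac12\mathbb I(G=0\text{ a.s.})$ | $\mathbb R$, $\{0\}$ | $u_{\mathbb R}(x)=x$ | bonus |
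| $k+\mathbb P(G\ge k+1)$, where $k=\lfloor\min G\rfloor$ | $[k,\infty)$, $k\in\mathbb Z$ | $\mathbb I(x\ge k+1)$ | at the top level |

### 4.2 Comparison to Classic Dynamic Programming

With $\gamma=1$, classic DP maximizes $\mathbb Ef(c+G)$ by using the reward $f(c+r)-f(c)$ on augmented states. Ávila Pires et al. (2025) separate distributional from classic DP by an objective whose ranking no such reward reproduces. The next result compares the optimal policies instead.

**Theorem 6 (When Classic DP Suffices).** *For a solvable objective $K$, the following are equivalent.*

1. *$K$ is indifferent to mixtures.*
2. *$K$ follows a utility hierarchy in which any two penalty nodes of the same level lie in a common penalty node. The nodes then form a tree: any two are nested or disjoint.*
3. *For every finite-horizon undiscounted MDP and every $(s_0,c_0)$, there is a utility $f$ with this property: from each $(s,c)$ reachable from $(s_0,c_0)$, every policy that maximizes $\mathbb Ef(c+G)$ is optimal for $K$.*

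Objectives indifferent to mixtures satisfy (D1) and (D2), so item 2 describes all of them.

*Real values are essential.* The implication from 1 to 3 fails for rankings that have no real-valued representation. In $\mathbb R^3$ let $a_i=4e_i$ and $b_i=(1,1,1)+e_i$, with indices modulo 3. Rank laws lexicographically by their mean vectors, and break ties in favor of laws supported on one of the pairs $\{a_i,b_{i+1}\}$.

The three segments joining these pairs are disjoint, so two favored laws with equal means coincide. If a proper mixture is favored, so are its parts. Hence mixing preserves the ranking.

Now $\nu_i=\frac15\delta_{a_i}+\frac45\delta_{b_{i+1}}$ has the same mean as $\nu'_i=\frac15\delta_{a_{i+1}}+\frac45\delta_{b_i}$ and is strictly preferred to it. Since $\sum_i\nu_i=\sum_i\nu_i'$, no utility reproduces all three preferences. The six points come from the standard example of a non-regular triangulation (De Loera et al., 2010).

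### 4.3 The Discounted Case

A *best-case function* on a closed set $Y\subseteq\mathbb R^m$ is a real function $\Psi$ on the nonempty compact subsets of $Y$ that is continuous in the Hausdorff metric, is nondecreasing under inclusion, and satisfies
$$
\Psi(S\cup T)=\Psi(S)\ \Longrightarrow\ \Psi(S\cup T\cup R)=\Psi(S\cup R)\tag{2}
$$
for finite $S,T,R$. An example is $\Psi(S)=\sum_{i=1}^k\max_Sg_i$ with continuous $g_i$.

**Definition 7 (Three-Tier Objective).** An objective $K$ on $\mathcal P_\infty$ is a *three-tier objective* if $\varphi(x)\doteq K\delta_x$ is continuous and there are $a\le b$ in $[-\infty,\infty]$ such that, with $S$ the support of $\nu$,
$$
K\nu=\begin{cases}
\min_S\varphi&\text{if }\min_S\varphi\ge b,\\
\Psi(S)&\text{if }\max_S\varphi\le a,\\
h^{-1}\big(\mathbb E_\nu\,h(\bar\varphi(G))\big)&\text{otherwise.}
\end{cases}
$$
Here $\Psi\le a$ is a best-case function on $\{\varphi\le a\}$, $\bar\varphi$ is $\varphi$ clipped to $[a,b]$, and $h$ is continuous and strictly increasing on the range of $\bar\varphi$. We call the three cases the top, bottom and middle tiers.

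**Theorem 8 (Discounted Case).** *Let $\gamma\in(0,1)$. An objective $K:\mathcal P_\infty\to\mathbb R$ is both solvable and $\gamma$-solvable iff it is a three-tier objective that respects $\gamma$.*

*In that case $K$ is uniformly $W_\infty$-continuous on the laws supported in any given ball. For each $(s,c)$,*
$$
\big|K\eta_n[s,c]-V^*(s,c)\big|\le\omega(C\gamma^n),
$$
*and the value of the stationary policy $\pi_n$ converges to $V^*(s,c)$. The constant $C$ depends only on $\gamma$ and on the bounds for the rewards and for $\eta_0$. The function $\omega$ is the modulus of continuity of $K$ on the laws supported within distance $C$ of $c$.*

The objective respects $\gamma$ whenever $K(\gamma\cdot\nu)$ is a nondecreasing function of $K\nu$. In particular, positively homogeneous objectives respect every $\gamma$.

### 4.4 Analysis Overview

Dominance is only a partial order, and mixing can turn a strict preference into a tie. So the mixture-space theorem does not apply to it. We fix a law $\nu$ and compare other laws after mixing some $\nu$ into both. On the laws that $\nu$ already contains, up to equivalence, this comparison is total and independent.

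The continuity property then follows from the fact that $K$ is real-valued, since a violation would give uncountably many disjoint intervals in $\mathbb R$. The same counting argument makes each utility constant on smaller nodes.

Under discounting, convergence from every initial iterate forces $W_\infty$-continuity. A node with a nonconstant utility is then both open and closed, so it is all of $\mathbb R^m$. The remaining nodes sort themselves into the top and bottom tiers.

### 4.5 Previous Characterization Results

The closest results are those of Ávila Pires et al. (2025). They prove that indifference to mixtures is sufficient in the finite-horizon undiscounted case. They also show that, together with $W_1$-Lipschitz continuity, it forces an expected-utility ranking. Lemma 9 and the last step of Appendix C.2 adapt their monotonicity arguments. Moghimi et al. (2026) extend their framework to general discounting.

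Related rigidity theorems assume monotonicity or continuity. See Marthe et al. (2023) for DP without stock, Kupper and Schachermayer (2009) for time-consistent risk measures, and Benyamine et al. (2026) for epistemic uncertainty, where only the expectation and the two extremes survive. Hausner (1954) removes continuity from expected-utility theory, but keeps independence for strict preferences.

Several of our ingredients have antecedents in algebra and utility theory:

- The component relation and the cancellation argument of Appendix A.2 are in the spirit of the decomposition of barycentric algebras into convex sets indexed by a semilattice (Neumann, 1970; Romanowska and Smith, 2002).
- The counting argument is the one that shows lexicographic orders have no real representation (Debreu, 1954).
- Trees appear in the description of order-preserving semilattice operations on chains (Devillet and Teheux, 2020).
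- Fodor and Marichal (1997) build continuous nonstrict means from minima, maxima and quasi-arithmetic means. This anticipates the shape of Definition 7 for objectives indifferent to mixtures.
- A preprint of Sokolova and Woracek classifies monotone convex operations on an interval under semicontinuity assumptions.

Theorem 5 requires neither continuity nor that mixing preserve the order of values.

## 5 Applications

### 5.1 Ruling Out Objectives

On the laws with a fixed two-point support, a solvable objective must be constant or strictly monotone in the probability. Variance, quantiles and conditional value-at-risk at levels in $(0,1)$ all fail this test. None of them can be used directly as the greedy criterion.

### 5.2 Constraint Satisfaction with a Margin

The objective $K\nu=\mathbb E\min\{G,0\}+\max\{\min G,0\}$ minimizes the expected violation of the constraint $G\ge0$. When violations can be avoided, it maximizes the guaranteed margin. It has $a=-\infty$ and $b=0$, and it is positively homogeneous. So it is $\gamma$-solvable for every $\gamma$, although it does not rank laws as any expected utility does.

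### 5.3 Covering Several Goals

For continuous $g_1,\dots,g_k$ that are positively homogeneous of degree one, the objective $\sum_i\max g_i(G)$ asks for a policy that can reach an excellent outcome for each goal. It is $\gamma$-solvable for every $\gamma$. Its optimal policies may have to randomize.

## 6 Conclusion

Stock-augmented distributional DP can use the support of a distribution in rich ways, but it can use the probabilities only through one expectation at a time. Under discounting, at most one nonconstant utility remains.

### 6.1 Open Theoretical Questions

*What happens with general reward distributions?* Theorem 5 then remains a necessary condition on the restriction of $K$ to $\mathcal P$. We have not characterized the solvable extensions to laws with infinite support.

*What if only one discount is required?* Theorem 8 concerns objectives that are also solvable without discounting. We have not classified the $\gamma$-solvable objectives that violate (D2).

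## Appendix A. Analysis of the Finite-Horizon Case

### A.1 Dominance

Assume (D2). If $\nu\succeq\nu'$, then $\nu$ dominates every law in $[\nu,\nu']$. Applying (D2) to each of them gives
$$
\nu\succeq\nu'\ \Longrightarrow\ p\nu+(1-p)\mu\succeq p\nu'+(1-p)\mu.\tag{3}
$$
Dominance is transitive, because $\nu\succeq\nu'\succeq\nu''$ gives $K(p\nu+(1-p)\nu'')\le K(p\nu+(1-p)\nu')\le K\nu$.

Write $\nu\sim\nu'$ if each dominates the other. If $\nu\succeq\nu'$ and $K\nu=K\nu'$, then $\nu\sim\nu'$. So strict dominance implies strictly larger value.

**Lemma 9 (Backups).** *Assume (D1) and (D2), and that $K$ respects $\gamma\in(0,1]$.*

1. *If $\eta[s,c]\succeq\eta'[s,c]$ for all $(s,c)$, the same holds for $T_\pi\eta$ and $T_\pi\eta'$.*
2. *Consider the laws of $c+\sum_{t<n}\gamma^tR_{t+1}+\gamma^nZ$, with $Z\sim\eta_0(S_n,C_n)$, under history-based policies started at $(s,c)$. Then $\eta_n[s,c]$ is one of these laws and dominates all of them.*

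*Proof.* For item 1, replace the terms of (1) one at a time, using (3) and transitivity.

For item 2, the policy $(\pi_{n-1},\dots,\pi_0)$ generates $\eta_n$. The law under any other policy has the form (1), with $(n-1)$-step laws in place of $\eta$. By induction and the same replacements, it is dominated by $(T_\pi\eta_{n-1})[s,c]$ for some $\pi$. The greedy backup maximizes $K$ on the convex set of all such backups, so it dominates each of them. ∎

*Proof of Lemma 2.* Let $K$ be solvable. Given a polytope, take a one-step MDP whose actions have its vertices as reward laws. The existence of a greedy policy at stock $0$ is (D1).

For (D2), let the initial state lead with probability $p$ and zero reward to a state with two terminating actions, whose reward laws are $\nu$ and $\nu'$. With probability $1-p$ it terminates with reward law $\mu$. If $\nu\succeq\nu'$, then choosing $\nu$ is greedy at stock $0$. So $p\nu+(1-p)\mu$ must be optimal, which gives (D2).

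Conversely, assume (D1) and (D2), and let $n$ be at least the horizon. By Lemma 9, $\eta_n$ and $\eta_{n+1}=T_{\pi_n}\eta_n$ are optimal and dominate each other. By item 1, $T_{\pi_n}^k\eta_n$ is equivalent to $\eta_n$ for every $k$. For large $k$ it is the return distribution function of $\pi_n$. ∎

### A.2 Local Utilities

Assume (D1) and (D2). We compare finitely supported positive measures of equal nonzero mass by normalizing them. By (3), dominance is preserved when both sides are scaled or the same positive measure is added to both.

Call $\mu$ a *component* of $\nu$ if $\nu\sim t\mu+\rho$ for some $t\in(0,1]$ and some positive measure $\rho$, possibly zero. This relation is transitive. Define
$$
A(\nu)\doteq\{x:\delta_x\text{ is a component of }\nu\}.
$$

A law $\mu$ is a component of $\nu$ iff it is on $A(\nu)$. One direction is transitivity. For the other, average the witnesses for the atoms $x_i$ of $\mu$. This gives $\nu\sim t\sum_i\delta_{x_i}+\rho$ for some $t>0$, and the right side is at least $t\mu$.

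Hence $A(\nu)$ is the smallest set of this form that contains the support of $\nu$. We take these sets as the nodes. A law belongs to $A(\nu)$ iff it and $\nu$ are components of each other. This holds for every law equivalent to $\nu$, and for every proper mixture of $\nu$ with a law on $A(\nu)$.

Fix $\nu$ and $A=A(\nu)$. For laws on $A$, write
$$
\mu\trianglerighteq\mu'\quad\text{if}\quad t\mu+\nu\succeq t\mu'+\nu\ \text{ for some }t>0.
$$
Dominance implies $\trianglerighteq$.

**Lemma 10 (Exchange).** *If $\mu\trianglerighteq\mu'$ and $\lambda$ belongs to $A$, then $t\mu+t'\lambda\succeq t\mu'+t'\lambda$ for all $t,t'>0$.*

*Proof.* Since $\nu$ is a component of $\lambda$, it suffices to treat $\lambda=\nu$. Scale the defining relation down and add a multiple of $\nu$. This gives $\varepsilon\mu+t'\nu\succeq\varepsilon\mu'+t'\nu$ for all small $\varepsilon>0$. The term $t'\nu$ is unchanged by this exchange, so we can turn $t\mu$ into $t\mu'$ in finitely many small portions. ∎

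**Lemma 11 (Local Utility).** *There is a function $u_A:A\to\mathbb R$ such that $\mu\trianglerighteq\mu'$ iff $u_A(\mu)\ge u_A(\mu')$. On laws that belong to $A$, the relations $\trianglerighteq$ and $\succeq$ agree.*

*Proof.* Lemma 10 makes $\trianglerighteq$ transitive. If $\mu\trianglerighteq\mu'$ and both belong to $A$, it gives $\mu+\mu\succeq\mu'+\mu\succeq\mu'+\mu'$. This proves the second claim. We now check the hypotheses of the mixture-space theorem.

*Independence.* One direction is (3). For the other, let $\rho$ be a law on $A$ and suppose that
$$
p\mu+(1-p)\rho+\nu\succeq p\mu'+(1-p)\rho+\nu.
$$
Write $\nu\sim t\rho+\rho'$, and add $\frac{1-p}{t}\rho'$ to both sides. Up to equivalence, this turns $(1-p)\rho$ into $\frac{1-p}{t}\nu$. So $\mu\trianglerighteq\mu'$.

*Totality.* Let $\theta\mu'+(1-\theta)\mu$ maximize $K$ on $[\mu,\mu']$. If $\theta=0$, then $\mu\succeq\mu'$. If $\theta>0$, the maximizer dominates $\theta\mu+(1-\theta)\mu$, and independence gives $\mu'\trianglerighteq\mu$.

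*Continuity.* Let $\mu_1\triangleright\lambda\triangleright\mu_0$, and put $\mu_t=t\mu_1+(1-t)\mu_0$. By independence, $\mu_t$ is strictly increasing in $t$. Let $\tau=\sup\{t:\lambda\trianglerighteq\mu_t\}$. Suppose that $\lambda\triangleright\mu_\tau$, so that $\tau<1$. The laws
$$
x_t=\tfrac13(\nu+\lambda+\mu_t),\qquad y_t=\tfrac13(\nu+\mu_\tau+\mu_t)
$$
belong to $A$, so $Ky_t<Kx_t$. For $t<t'$ and small $\varepsilon>0$, we have $\mu_{\tau+\varepsilon}\triangleright\lambda$ and $\mu_{\tau+\varepsilon}+\mu_t=\mu_\tau+\mu_{t+\varepsilon}$. Therefore $Kx_t<Ky_{t+\varepsilon}\le Ky_{t'}$.

The intervals $(Ky_t,Kx_t)$, $t\in[0,1]$, are then nonempty and pairwise disjoint, which is impossible in $\mathbb R$. The case $\mu_\tau\triangleright\lambda$ is symmetric. So $\lambda$ is equivalent to $\mu_\tau$.

The theorem yields an affine representation. Let $u_A(x)$ be its value at $\delta_x$. ∎

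### A.3 Proof of Theorem 5: Necessity

We check Definitions 3 and 4 for the nodes and utilities just constructed.

*(H1).* Let $u_A(\mu)>u_A(\mu')$. A maximizer of $K$ on $[\mu,\mu']$ dominates $\mu$, so its level is at least that of $\mu$. Hence $\mu$ is the only maximizer. This gives $\mu\succeq\mu'$ and $K\mu>K\mu'$. The second part of (H1) is in Lemma 11.

We next record two facts.

**(F1)** *If $u_A$ is nonconstant, the domain of $\psi_A$ is the open interval $(\inf u_A,\sup u_A)$.*

Let $\nu$ belong to $A$, and let $\mu$ be a law on $A$ of a different level. In the relation $\nu\sim t\mu+\rho$, the measure $\rho$ is nonzero and supported in $A$. After normalization, its level lies on the other side of $u_A(\nu)$. So $u_A(\nu)$ is interior. Conversely, every interior level is attained by a proper mixture of $\nu$ with a law on $A$.

**(F2)** *Let $\nu$ belong to $A$, and let $\mu$ be a law of the same level that is on $A$ but does not belong to it. Then $K\mu\ne K\nu$, and the law of larger value dominates the other.*

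Every proper mixture of the two belongs to $A$ and has value $K\nu$. So the endpoint of larger value is a maximizer. Equal values would give $\mu\sim\nu$, and then $\mu$ would belong to $A$.

*Constancy on smaller nodes.* Suppose $u_A$ is nonconstant on a node $B\subsetneq A$. For each $e$ in some open interval, there is a law on $B$ of level $e$, and by (F1) also a law of level $e$ that belongs to $A$. Their values differ by (F2). By (H1), the open intervals between these two values are disjoint for different $e$. This is again impossible in $\mathbb R$.

*(H2).* Let $\nu$ belong to $A$ with level $e$, and let $B\subsetneq A$ have level $e$. By (F2), no law on $B$ has value $\psi_A(e)$. Suppose laws $\mu,\mu'$ on $B$ have $K\mu>\psi_A(e)>K\mu'$. Then (F2) and (3) give
$$
2\nu\sim\mu+\nu\succeq\mu+\mu'\succeq\nu+\mu'\sim2\nu .
$$
So $\frac12(\mu+\mu')$ belongs to $A$, although it is on $B$. Hence $B$ is a bonus or a penalty node.

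Now let $\mu$ and $\mu'$ belong to two bonus nodes of level $e$. Some proper mixture of them has value above $\psi_A(e)$. This is clear if a proper mixture maximizes $K$ on $[\mu,\mu']$. Otherwise, say $\mu\succeq\mu'$, and then the midpoint dominates $\mu'$. The node of this mixture is a bonus node containing both.

*(H3).* Let $A$ and $B$ be non-nested. Let $\nu$ and $\lambda$ belong to $A$ and $B$ respectively, and let $\mu$ be on $A\cap B$. Suppose $K\mu\ge K\nu$. Then $\mu\succeq\nu$, by the proof of (H1) or by (F2). So $\mu+\lambda\succeq\nu+\lambda$.

The law $\frac12(\nu+\lambda)$ belongs to a node $D$ that strictly contains $A$ and $B$. These two nodes have the same level in $D$, because they intersect. Since $\frac12(\mu+\lambda)$ is on $B$, the node $B$ is a bonus node of $D$. So is $A$, because $\mu$ is on both. By (H2), $A$ and $B$ lie in a node smaller than $D$, which is a contradiction. ∎

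### A.4 Proof of Theorem 5: Sufficiency

Let $K$ follow a utility hierarchy. We verify the conditions of Lemma 2.

*(D1).* We use induction on the number of vertices. Let $A$ be the smallest node containing all their supports. If the vertices have different levels, then by (H1) we may discard all but those of the highest level.

If they all have level $e$, their average has value $\psi_A(e)$. Any better law in the polytope is on a bonus node, so it is a mixture of vertices on bonus nodes. If there are no such vertices, the average is a maximizer. Otherwise they lie on a common bonus node by (H2). They are then a proper subset of the vertices, and we discard the rest.

*(D2).* Let $\nu\succeq\nu'$ and $p\in(0,1)$. Put $\lambda=p\nu+(1-p)\mu$ and $\lambda'=p\nu'+(1-p)\mu$, and suppose $K\lambda<K\lambda'$. Let $A$ be the smallest node containing the supports of $\nu,\nu',\mu$.

By (H1), $u_A(\nu)\ge u_A(\nu')$ and $u_A(\lambda)\le u_A(\lambda')$, so both are equalities. Let $e=u_A(\lambda)$. The midpoint of $\lambda$ and $\lambda'$ belongs to $A$, so $\psi_A(e)$ is defined. One of two cases holds.

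- $K\lambda'>\psi_A(e)$. Then $\nu'$ and $\mu$ are on a bonus node of level $e$. The law $\nu$ has level $e$ and $K\nu\ge K\nu'$, so it is also on a bonus node. By (H2), all three laws are on a node smaller than $A$, a contradiction.
- $K\lambda<\psi_A(e)$. Then the node $B$ of $\lambda$ is a penalty node of level $e$. The law $\rho=\frac12(\nu+\nu')$ has level $e$ and $K\rho\le K\nu<\psi_A(e)$, so its node $B'$ is smaller than $A$. By minimality of $A$, the nodes $B$ and $B'$ are not nested. Since $\nu$ is on $B\cap B'$, (H3) gives $K\nu<K\rho$, a contradiction. ∎

## Appendix B. Proofs for Section 4.2

*Item 1 implies item 2.* Take a hierarchy from Theorem 5. Let $\mu$ and $\mu'$ belong to two penalty nodes of level $e$ in $A$. By indifference to mixtures, their midpoint has value at most $\max\{K\mu,K\mu'\}<\psi_A(e)$. So its node is a penalty node containing both.

For the tree property, suppose two non-nested nodes intersect. In the smallest node containing both, they have the same level, and they are both bonus or both penalty nodes. They therefore lie in a smaller node, a contradiction.

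*Item 2 implies item 3.* We first show that every finite set $X_0\subset\mathbb R^m$ has a finite list of functions $f_1,\dots,f_k$ such that, for laws on $X_0$,
$$
K\nu>K\nu'\ \Longrightarrow\ (\mathbb E_\nu f_j)_j\text{ is lexicographically larger than }(\mathbb E_{\nu'}f_j)_j.\tag{4}
$$
We use induction on $|X_0|$. A single point needs no functions. Let $A$ be the smallest node containing $X_0$, and put $u=u_A$.

Give each $x\in X_0$ a sign $\sigma(x)$. It is $0$ if $\delta_x$ belongs to $A$, it is $-1$ if $x$ lies in a penalty node, and it is $+1$ otherwise. Let $X_{e,\pm}$ be the set of points with level $e$ and sign $\pm1$.

Each nonempty $X_{e,\pm}$ lies in a node smaller than $A$. If $\psi_A(e)$ is defined, this follows from (H2) and item 2. If it is not, no law of level $e$ belongs to $A$. So each $X_{e,\pm}$ is a proper subset of $X_0$. Moreover, a law on $X_0$ fails to belong to $A$ iff it is supported in one of these sets.

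Choose $M>\max_{X_0}u^2$, and let
$$
f_1=u,\qquad f_2=\sigma\,(M-u^2).
$$
Append the lists of all the sets $X_{e,\pm}$, each extended by zero.

Let $K\nu>K\nu'$. If the levels differ, $f_1$ gives (4) by (H1). Otherwise let $e$ be the common level. For any law of level $e$, Jensen's inequality gives $|\mathbb Ef_2|\le M-e^2$. The upper bound is attained only by laws on $X_{e,+}$, and the lower bound only by laws on $X_{e,-}$. There are three possibilities:

- $\nu$ is on $X_{e,+}$ and $\nu'$ is not;
- $\nu'$ is on $X_{e,-}$ and $\nu$ is not;
- both are on the same set $X_{e,\pm}$.

In the first two, $f_2$ gives (4). In the third, the list of that set gives (4), since all the other functions tie.

Now fix the MDP and $(s_0,c_0)$. Only finitely many augmented states are reachable, and $c+G$ takes values in a finite set $X_0$. From each reachable state the achievable laws form a polytope, spanned by the laws of the deterministic policies. Take $f=\sum_j\varepsilon^jf_j$. For small $\varepsilon>0$, the maximizers of $\mathbb Ef$ on each of these finitely many polytopes are its lexicographic maximizers. By (4), they maximize $K$.

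*Item 3 implies item 1.* Consider a one-step MDP with two actions whose reward laws are $\nu$ and $\nu'$. For any $f$, one of the two actions maximizes $\mathbb Ef$. So one of $\nu,\nu'$ dominates the other. Hence $K\nu\ge K\nu'$ iff $\nu\succeq\nu'$, and (D2) becomes indifference to mixtures. ∎

## Appendix C. Analysis of the Discounted Case

### C.1 Proof of Theorem 8: Necessity

Let $K$ be solvable and $\gamma$-solvable. The two-step MDP from the proof of Lemma 2, with $p=1$ and discount $\gamma$, shows that $K$ respects $\gamma$.

**Step 1: $K$ is $W_\infty$-continuous.** First let $\nu_n\in\mathcal P$ and $\nu\in\mathcal P_\infty$ satisfy $W_\infty(\nu_n,\nu)\le\gamma^n$. Let $X\sim\nu$, and couple $Y_n\sim\nu_n$ to $X$ within distance $\gamma^n$. Put $X_0=0$ and, for $n\ge1$, $X_n=\gamma^n\lfloor\gamma^{-n}X\rfloor$, rounding each coordinate.

Consider the one-action MDP with state $(X_1,\dots,X_n)$ at time $n$ and next reward $\gamma^{-n}(X_{n+1}-X_n)$. It is finitely branching, its rewards are bounded, and its return is $X$. At a time-$n$ state, let $\eta_0$ be the conditional law of $\gamma^{-n}(Y_n-X_n)$ given that state. These laws have finite supports in a common ball. The $n$-th iterate at the initial state is $\nu_n$, so $K\nu_n\to K\nu$.

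By passing to subsequences, the same holds for every sequence in $\mathcal P$ that converges to $\nu$. For a sequence in $\mathcal P_\infty$, replace its $n$-th term by a law in $\mathcal P$ that is within $1/n$ in both distance and value.

From now on we use the hierarchy of Appendix A.3. It has two consequences that we need.

**(F3)** *If the node of $\rho$ strictly contains $A$, then $K\rho$ is above the values of all laws on $A$, or below all of them.* This is (H1) when the levels differ, and (H2) when they agree.

**(F4)** *A finite mixture has value at least the smallest value of its parts.* It suffices to treat two parts. If both had larger value than the mixture, they would be on bonus nodes of the mixture's level. Then (H2) would put the mixture on a smaller node than its own.

**Step 2: a node $A$ with nonconstant utility is $\mathbb R^m$.** Let $\nu$ belong to $A$, and let $J$ be the open interval in (F1). Then $\psi_A(J)$ has neither a largest nor a smallest element.

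Suppose $x\in A$ is a limit of points $x_k\notin A$. By (F3), the values of $\frac12(\nu+\delta_{x_k})$ are above or below all of $\psi_A(J)$. They converge to the value of $\frac12(\nu+\delta_x)$, which lies in $\psi_A(J)$. This is impossible, so $A$ is open.

Suppose $x\notin A$ is a limit of points $x_k\in A$. Choose positive weights $w_k$ summing to one, whose tails $W_n=\sum_{k\ge n}w_k$ satisfy $\sum_nW_n|u_A(x_n)|<\infty$. Define
$$
\rho_n(y)=(1-p)\nu+p\Big(\sum_{k<n}w_k\delta_{x_k}+W_n\delta_y\Big).
$$
For small $p>0$, the laws $\rho_n(x_n)$ belong to $A$ and have levels in a fixed compact subinterval of $J$. By (F3), the values of $\rho_n(x)$ are above or below all of $\psi_A(J)$. The two sequences have the same $W_\infty$-limit, which contradicts Step 1. So $A$ is closed, and hence $A=\mathbb R^m$.

**Step 3: proper nodes.** Let $A\ne\mathbb R^m$ be a node, and let $\nu$ belong to it. The utility of $A$ is constant, so $\psi_A$ is a single number. Put $k(z)=K(\frac12\nu+\frac12\delta_z)$.

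**(F5)** *If $k(z)>\psi_A$ for some $z$, then $\psi_A$ is the largest value of a law on $A$. If $k(z)<\psi_A$ for some $z$, then $\psi_A$ is the smallest such value, and $K\nu$ is the minimum of $\varphi$ on the support of $\nu$.*

The function $k$ is continuous and equals $\psi_A$ on the closure of $A$. Off $A$ it differs from $\psi_A$, by (F3). Move $z$ along a line toward a point of $A$, until it first meets that closure. Before then, $k$ stays on one side of $\psi_A$, and so on one side of all values on $A$. Taking the limit gives the claims about $\psi_A$. In the second case $K\nu\le\varphi$ on $A$, and (F4) gives the formula for $K\nu$.

**Step 4: the case where $\mathbb R^m$ is a node with nonconstant utility.** Write $u$ and $\psi$ for the functions of this node, and let $\nu$ belong to it.

The function $u$ is continuous. Otherwise there are $x_k\to x$ for which the levels of $\frac12(\nu+\delta_{x_k})$ stay away from the level of $\frac12(\nu+\delta_x)$. Since $\psi$ is strictly increasing, their values stay away too, contradicting Step 1.

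The function $\psi$ is also continuous on $J$. As $u$ is continuous and nonconstant, there are points $z_k\to z$ with $u(z_k)>u(z)$. Every $e\in J$ is the level of some $p\delta_z+(1-p)\nu'$, where $p\in(0,1)$ and $\nu'$ belongs to $\mathbb R^m$. Replacing $z$ by $z_k$ shows that $\psi$ is right-continuous at $e$. Left-continuity is symmetric.

By (H1) and this continuity, every law with level $e\in J$ has value $\psi(e)$. Put $a=\inf\psi$, $b=\sup\psi$ and $h=\psi^{-1}$, extending $h$ continuously to an endpoint when the corresponding extreme of $u$ is attained. Then
$$
u=h\circ\bar\varphi,\qquad\{u=\sup u\}=\{\varphi\ge b\},\qquad\{u=\inf u\}=\{\varphi\le a\}.
$$
This gives the middle tier.

By (F1), laws on the two extreme sets belong to proper nodes. A law on the upper set loses value when a point of lower level is mixed in. So (F5) gives the top tier. A law on the lower set has value at most $a$, and gains value when a point of higher level is mixed in. By (F5), its value is a function of its support that is nondecreasing under inclusion.

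**Step 5: the case where all utilities are constant.** Now $K\nu=\Psi(S)$ depends only on the support $S$. Let $\mathcal N$ be the set of nodes that contain a bonus node. If $\mathcal N$ is empty, $\Psi$ is nondecreasing and we take $a=b=\infty$. Otherwise let $a=b=\inf_{A\in\mathcal N}\psi_A$.

Let $A\in\mathcal N$ and $z\notin A$. By (F3) and (F5), $k(z)<\psi_A$, and then $\varphi(z)<\psi_A$ by (F4). So $A\supseteq\{\varphi\ge\psi_A\}$. Also, adding $z$ to $A$ produces a node in $\mathcal N$ of smaller value. Repeating this, every finite set lies in nodes of $\mathcal N$ with values arbitrarily close to $a$. By (H2), for finite $S\subseteq A$,
$$
\Psi(S)>\psi_A\iff\min_S\varphi>\psi_A.\tag{5}
$$

Suppose $\min_S\varphi>a$. Choose $A\in\mathcal N$ with $\psi_A<\min_S\varphi$. Then $S\subseteq A$, and the node of $S$ is proper by (5). Applied to a law that belongs to $A$, (5) also gives a point $z\in A$ with $\varphi(z)\le\psi_A$. Then $\Psi(S\cup\{z\})\le\psi_A<\Psi(S)$. By (F5), $\Psi(S)=\min_S\varphi$.

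Suppose $\min_S\varphi\le a$. Then (5) gives $\Psi(S)\le a$. If a subset of $S$ has larger value than $S$, the node of $S$ is in $\mathcal N$, and so $\Psi(S)=a$. Hence $\Psi(S)=a$ when $\max_S\varphi>a$, and $\Psi$ is nondecreasing on the finite subsets of $\{\varphi\le a\}$. When $\min_S\varphi=a$, (F4) gives $\Psi(S)=a$. This establishes the three tiers on $\mathcal P$.

**Step 6: the bottom tier and general laws.** Let $S,T,R$ be finite subsets of $\{\varphi\le a\}$ with $\Psi(S\cup T)=\Psi(S)$. Then a law with support $S$ dominates a law with support $S\cup T$. By (D2), $\Psi(S\cup R)\ge\Psi(S\cup T\cup R)$, which gives (2).

For compact $S\subseteq\{\varphi\le a\}$, let $\Psi(S)$ be the supremum of $\Psi$ over the finite subsets of $S$. A law $\nu$ with support $S$ is a $W_\infty$-limit of laws whose finite supports lie in $S$ and contain any prescribed finite subset of $S$. So $K\nu=\Psi(S)$.

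To prove Hausdorff continuity, let $S_k\subseteq\{\varphi\le a\}$ be compact and at Hausdorff distance less than $\varepsilon_k\to0$ from $S$. Fix a law with support $S_k$, condition it on the open ball of radius $\varepsilon_k$ around $X\sim\nu$, and average over $X$. The result has support $S_k$ and is within $\varepsilon_k$ of $\nu$. Step 1 gives $\Psi(S_k)\to\Psi(S)$.

So $\Psi$ is a best-case function. The formula of Definition 7 is $W_\infty$-continuous, as shown next, and it agrees with $K$ on the dense set $\mathcal P$. It therefore holds on $\mathcal P_\infty$. ∎

### C.2 Proof of Theorem 8: Sufficiency

Let $K$ be a three-tier objective that respects $\gamma$.

*Uniform continuity.* If $a=\infty$ then $K=\Psi$, and if $b=-\infty$ then $K=\min\varphi$. Otherwise
$$
K\nu=h^{-1}\big(\mathbb E_\nu h(\bar\varphi(G))\big)+\max\{\min_S\varphi-b,\,0\}+\Psi_0(S),\tag{6}
$$
where $\Psi_0=\Psi-a$ on the bottom tier and $\Psi_0=0$ elsewhere. The function $\Psi_0$ is Hausdorff continuous, because monotonicity forces $\Psi(S)=a$ when $\max_S\varphi=a$.

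The compact subsets of a closed ball form a compact space, and the Hausdorff distance between supports is at most $W_\infty$. So each term is uniformly continuous on the laws supported in a ball.

*(D1).* If all vertices are in the bottom tier, their average is a maximizer. Otherwise, a vertex of largest value is a maximizer.

*(D2).* For $K=\min\varphi$ this is immediate. Let $\nu\succeq\nu'$, and let $S,T,R$ be the supports of $\nu,\nu',\mu$. We may take $p\in(0,1)$.

Suppose $K\nu<a$. Then all of $[\nu,\nu']$ is in the bottom tier, and $\Psi(S\cup T)=\Psi(S)$. If $\mu$ is in the bottom tier, (2) gives $\Psi(S\cup R)=\Psi(S\cup T\cup R)\ge\Psi(T\cup R)$. If it is not, the two mixtures have equal values by (6).

Suppose $K\nu\ge a$. Since $K\nu\ge K\nu'$, each of the first two terms of (6) is at least as large for $\nu$ as for $\nu'$. Mixing with $\mu$ preserves this. The third term is never positive, and it vanishes for every mixture that contains $\nu$.

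So $K$ is solvable by Lemma 2.

*Convergence of values.* Choose $C$ so that all returns, and all truncated returns in Lemma 9, have norm at most $C/2$. For every policy, the $n$-step law in Lemma 9 is within $W_\infty$-distance $C\gamma^n$ of the law of $c+G$. By that lemma, $K\eta_n[s,c]$ is the largest value of an $n$-step law. Hence $|K\eta_n[s,c]-V^*(s,c)|\le\omega(C\gamma^n)$.

*Greedy policies.* Put $T=T_{\pi_n}$ and $\tilde\eta=T_{\pi_{n-1}}\cdots T_{\pi_0}\eta_1$. At every augmented state, $\tilde\eta$ is within $C\gamma^n$ of $\eta_n$. By Lemma 9, it is dominated by $\eta_{n+1}=T\eta_n$. Applying $T^j$ preserves both facts, so
$$
K(T^{j+1}\eta_n)[s,c]\ \ge\ K(T^j\tilde\eta)[s,c]\ \ge\ K(T^j\eta_n)[s,c]-\omega(C\gamma^n).
$$
Sum over $j<k$, and note that $T^k\eta_n$ is within $C\gamma^k$ of the return distribution function of $\pi_n$. The value of $\pi_n$ is therefore at least
$$
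V^*(s,c)-(k+1)\,\omega(C\gamma^n)-\omega(C\gamma^k).
$$
Let $n\to\infty$, and then $k\to\infty$. ∎

## References

B. Ávila Pires, M. Rowland, D. Borsa, Z. D. Guo, K. Khetarpal, A. Barreto, D. Abel, R. Munos, and W. Dabney. Optimizing return distributions with distributional dynamic programming. arXiv:2501.13028, 2025.

N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 74, 2011.

M. G. Bellemare, W. Dabney, and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.

A. Benyamine, J. Grand-Clément, M. Petrik, M. I. Jordan, and A. Durmus. Dynamic programming for epistemic uncertainty in Markov decision processes. arXiv:2602.03381, 2026.

J. A. De Loera, J. Rambau, and F. Santos. *Triangulations: Structures for Algorithms and Applications*. Springer, 2010.

G. Debreu. Representation of a preference ordering by a numerical function. In *Decision Processes*. Wiley, 1954.

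J. Devillet and B. Teheux. Associative, idempotent, symmetric, and order-preserving operations on chains. *Order*, 37, 2020.

P. C. Fishburn. *Utility Theory for Decision Making*. Wiley, 1970.

J. Fodor and J.-L. Marichal. On nonstrict means. *Aequationes Mathematicae*, 54, 1997.

M. Hausner. Multidimensional utilities. In *Decision Processes*. Wiley, 1954.

I. N. Herstein and J. Milnor. An axiomatic approach to measurable utility. *Econometrica*, 21, 1953.

M. Kupper and W. Schachermayer. Representation results for law invariant time consistent functions. *Mathematics and Financial Economics*, 2, 2009.

A. Marthe, A. Garivier, and C. Vernade. Beyond average return in Markov decision processes. In *Advances in Neural Information Processing Systems*, 2023.

M. Moghimi, A. Coache, and H. Ku. Decoupling time and risk: Risk-sensitive reinforcement learning with general discounting. arXiv:2602.04131, 2026.

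W. D. Neumann. On the quasivariety of convex subsets of affine spaces. *Archiv der Mathematik*, 21, 1970.

A. B. Romanowska and J. D. H. Smith. *Modes*. World Scientific, 2002.

A. Sokolova and H. Woracek. Convex algebras on an interval with semicontinuous monotone operations. Preprint.
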